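# Mediator Networks in Contextual Bandits: A Min-Cut Formula for Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward built from a mediator can be much less noisy than the outcome it replaces. An expert's causal directed acyclic graph (DAG), however, usually contains many mediators, and noise enters at each of them. We ask how much the whole graph is worth to a contextual bandit learner, and answer this for every linear mediator DAG and every allocation of noise to its nodes. Multiply each node's share of the reward variance by the size of the smallest cut between the action and that node. Add these products within each block between scalar bottlenecks, and let $\Psi$ be the largest block total. Up to logarithms and a lower-order term, the minimax regret is $\sqrt{\Psi T}$. Our algorithm knows neither the coefficients nor the noise shares. On some graphs it improves on every minimal surrogate set by the square root of the dimension of the bandit problem.

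## 1. Introduction

In many bandit applications, the action reaches the reward through a network of measured variables. A walking reminder changes app use, which changes activity, which changes sleep and mood, which change a health score. Each step adds noise. A causal DAG records this structure, and a learner should be able to use it to pool data across actions.

Anonymous (n.d.) studies the graph $A\to M\to R$, with $K$ actions, contexts of dimension $d_S$ and a mediator of dimension $d_M$. That paper replaces the reward by its regression on the context and the mediator. Under surrogacy, meaning that $M$ carries the whole effect of the action, its stated regret bound is

$$\tilde O\Big(\sigma_\omega\sqrt{d_SKT}+\sigma_\epsilon\sqrt{(d_S+d_M)T}\Big),\tag{1}$$

where $\sigma_\omega$ and $\sigma_\epsilon$ are the noise levels of the mediator and the reward. The two sources of noise in (1) are charged different dimensions. This raises our question: **in a general DAG, what is the price of noise at each node, and does one well-chosen surrogate set capture the value of the graph?**

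We show that the price is a minimum cut, and that each node has its own. The cuts can be incompatible, so a learner must use many of them at once. Appendix A discusses earlier work.

**Contributions.** First, we give data-driven confidence intervals for rewards predicted through a fitted DAG. They need a sample size only linear in the total dimension, and no bounds on coefficients or on the conditioning of the mediators. Second, we use them to attain regret $\tilde O(\sqrt{\Psi T})$. Third, we prove a matching lower bound for **every** graph and noise allocation. Fourth, we exhibit a graph on which no minimal surrogate set helps, although the full graph removes the dimension from the leading term.

## 2. Problem Setup

**Notation.** We write $x\sim SG(s)$ if $\mathbb E e^{u^\top x}\le e^{s^2\|u\|^2/2}$ for all $u$. Standard basis vectors are $e_i$, and $^+$ is the pseudoinverse. The constants $C,c_0,c_1$ depend only on the parameter $\nu$ below, and $C$ may change between lines.

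**Contextual bandit with a mediator DAG.** In each round the learner sees $S\in\mathbb R^{d_S}$, chooses $A\in\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and observes all nodes of a known DAG $G$. The source of $G$ is the action node, with value

$$X_A=\big(\mathbb 1\{A=a\}S\big)_{a=1}^{K-1}\in\mathbb R^D,\qquad D=(K-1)d_S .$$

The other nodes are $1,\dots,m$, in topological order. Node $v$ has value $X_v\in\mathbb R^{d_v}$, and $N=\sum_{v=1}^m d_v$. The last node is the scalar reward $R=X_m$. Every node lies on a directed path from $A$ to $R$. The edge $A\to R$ is allowed, so surrogacy is not assumed.

**A linear model.** With $W_v=(S,(X_u)_{u\in\mathrm{pa}(v)})$,

$$X_v=\Theta_vW_v+F_v\xi_v .\tag{2}$$

The matrices $\Theta_v$ and $F_v$ are unknown. Each $F_v$ has full column rank and may have no columns, so singular noise and noiseless nodes are allowed.

**Assumption 1 (Noise and contexts).** *All contexts and noise vectors are mutually independent and independent of the learner's randomization. Each $\xi_v\sim SG(\nu)$ has identity covariance, where $\nu\ge1$. Contexts are i.i.d., with $\|S\|\le1$ and $\mathbb ESS^\top\succeq\lambda I\succ0$. Almost surely, the mean rewards of any two actions differ by at most $B$.*

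**Noise shares and cuts.** Let $z(S,A)=(S,X_A)\in\mathbb R^p$, where $p=Kd_S$. Solving (2) gives

$$R=\vartheta^\top z(S,A)+\sum_v b_v^\top\xi_v .\tag{3}$$

The *noise share* of $v$ is $\sigma_v^2=\|b_v\|^2$. The shares sum to the conditional reward variance $V$.

The *cut size* $\kappa_v$ is the least total dimension of a set of nodes, excluding $v$, that meets every directed path from $A$ to $v$. The set $\{A\}$ is allowed and has dimension $D$.

A *gate* is a scalar node other than $A$ that lies on every path from $A$ to $R$. Let the gates be $g_1<\dots<g_J=m$, and put $g_0=0$. The *blocks* are $I_j=\{g_{j-1}+1,\dots,g_j\}$. No edge jumps over a gate, since such an edge would give a path avoiding it. In particular, $\kappa_v=1$ for $v>g_1$. Define the **cut-weighted variance**

$$\Psi(G,\sigma)=\max_{j\le J}\ \sum_{v\in I_j}\kappa_v\sigma_v^2 .\tag{4}$$

If no scalar mediator carries all paths, then $\Psi=\sum_v\kappa_v\sigma_v^2$.

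**Regret.** We measure performance by

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big[\max_a\vartheta^\top z(S_t,a)-\vartheta^\top z(S_t,A_t)\Big].$$

Throughout, $L=\log(3TKd_SN)$.

## 3. Reward Learning on the Whole Graph

### 3.1. The Reward Estimator

Consider a batch of $n$ rounds, stacked as the rows of matrices $Z,\mathbf W_v,\mathbf X_v,\mathbf R$. Regress each node on its parents and the context:

$$\hat\Theta_v=\mathbf X_v^\top\mathbf W_v(\mathbf W_v^\top\mathbf W_v)^+.$$

A *contrast* is a vector $y=(0,y_A)\in\mathbb R^p$, such as $z(s,a)-z(s,a')$. Starting from $\hat X_A=y_A$, propagate it through the fitted graph:

$$\hat W_v=(0,(\hat X_u)_{u\in\mathrm{pa}(v)}),\qquad \hat X_v=\hat\Theta_v\hat W_v,\qquad \hat R(y)=\hat X_m .$$

This is the recursive least squares estimator studied by Guo and Perković (2022). We add a confidence radius. Let $P_v$ project onto the column span of $[Z,\mathbf X_1,\dots,\mathbf X_v]$, and set

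$$\hat\sigma_v^2=\frac{\|(P_v-P_{v-1})\mathbf R\|^2}{n},\qquad \ell_v=\hat W_v^\top(\mathbf W_v^\top\mathbf W_v)^+\hat W_v,\qquad |y|^2=y^\top(Z^\top Z)^+y,$$

$$w(y)^2=c_1L\sum_v\hat\sigma_v^2\Big(\ell_v+\frac{NL}{n}|y|^2\Big).\tag{5}$$

**Proposition 1 (Confidence through a fitted DAG).** *Fix a sufficiently large $c_1$. Suppose that $Z$ has rank $p$ and is independent of the batch noise, and that $C(N+p+L)\le n\le T$. There is a positive semidefinite quadratic form $q$ on $\mathbb R^p$, depending only on $Z$ and the model, such that*

$$\sum_{t=1}^nq(z_t)\le3\Psi+VNpL/n.\tag{6}$$

*For each fixed contrast $y$, with probability at least $1-Ce^{-2L}$ given $Z$,*

$$|\hat R(y)-\vartheta^\top y|\ \le\ w(y)\ \le\ C\sqrt{Lq(y)}+\frac{CL}{\sqrt n}\,|\vartheta^\top y|.\tag{7}$$

Appendix B gives the proof. The last term in (7) is a small relative error, which does little harm when ranking actions. This is why (4) takes a maximum over blocks instead of a sum.

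### 3.2. Exploration Without Knowing the Mediator Means

An optimal design would require each action's effect on the mediators, which is unknown. We instead sample the unresolved actions uniformly and settle the half with the smallest radii.

**Algorithm 1: Elimination on a Mediator DAG**

Input: $G,T,\lambda,\nu$. Set $n_0=\lceil c_0L^2(N+K/\lambda)\rceil$, $H=\lfloor\log_2K\rfloor+1$ and $\mathcal A_1(s)=\mathcal A$. For phases $k=1,2,\dots$, until time $T$:

1. Set $n_k=2^kn_0$, $U(s)=\mathcal A_k(s)$, $a_k(s)=\min\mathcal A_k(s)$ and $y(s,a)=z(s,a)-z(s,a_k(s))$.
2. Repeat $H$ times:
   - Play a batch of $n_k$ rounds. In the first $n_0$, choose uniformly from $\mathcal A$. In the rest, toss a fair coin between $a_k(S_t)$ and a uniform element of $U(S_t)$. If $U(S_t)$ is empty, play $a_k(S_t)$.
   - Fit $\hat R$ and $w$ on this batch alone.
   - For every $s$, take the $\lceil|U(s)|/2\rceil$ actions in $U(s)$ with the smallest $w(y(s,a))$. Give each the interval $\hat R(y(s,a))\pm w(y(s,a))$ and remove it from $U(s)$.
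3. Let $\mathcal A_{k+1}(s)$ contain the actions whose upper endpoint is at least the largest lower endpoint assigned in this phase.

After $H$ batches every active action has an interval. The sets need only be evaluated at the current context, using $O(\log K\log T)$ stored fits. The algorithm therefore runs in polynomial time, and it never computes a cut.

### 3.3. Regret Analysis

**Theorem 1 (Upper bound).** *Under Assumption 1, for suitable $c_0$ and $c_1$, Algorithm 1 satisfies*

$$\mathrm{Regret}_T\le C\log(2K)\sqrt{L\,\Psi(G,\sigma)\,T}+CL^4\big(B+\sqrt V\big)(N+K/\lambda).$$

For nonnegative numbers $\bar\sigma_v$, let $\mathcal M(G,\bar\sigma)$ be the class of models satisfying Assumption 1 with $\sigma_v\le\bar\sigma_v$ for all $v$. Necessarily $\lambda\le1/d_S$.

**Theorem 2 (Lower bound for every graph).** *Fix any $G$, node dimensions, $K$, $d_S$ and $\bar\sigma$, and let $T\ge\Psi(G,\bar\sigma)/B^2$. For every algorithm, some model in $\mathcal M(G,\bar\sigma)$ with Gaussian noise has*

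$$\mathrm{Regret}_T\ge\frac1{23}\sqrt{\frac{\Psi(G,\bar\sigma)\,T}{\log(ed_S)}} .$$

Since $\Psi$ is monotone in the shares, the minimax regret is $\tilde\Theta(\sqrt{\Psi(G,\bar\sigma)T})$ once the first term of Theorem 1 dominates. The formula has three consequences:

1. Noise at a child of the action pays the full dimension $D$.
2. Noise elsewhere pays for the narrowest cut upstream, even if the node has many parents.
3. Scalar bottlenecks split the graph into blocks, and only the most expensive block matters.

Appendices C and D prove the two theorems.

## 4. Examples

**One mediator.** For $A\to M\to R$, formula (4) gives $\Psi\asymp D\sigma_M^2+\min(d_M,D)\sigma_R^2$. Compared with (1), the reward noise is no longer charged $d_S$. Mediator noise counts only in the direction that affects the reward.

**Chains.** For a chain of mediators of dimension at least two,

$$\Psi=\sum_v\sigma_v^2\min(D,d_1,\dots,d_{v-1}).$$

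For a chain of scalars, $\Psi=\max(D\sigma_1^2,\sigma_2^2,\dots,\sigma_m^2)$. With $D=2$ and unit shares, the long-horizon regret is $\tilde\Theta(\sqrt{mT})$ at dimension two and $\tilde\Theta(\sqrt T)$ at dimension one.

**Parallel pathways.** Let $D\ge2$, and take $D$ paths $A\to M_i\to M_i'\to R$ with scalar mediators. Bound the shares by $D^{-2}$ at each $M_i$, and by $D^{-1}$ at each $M_i'$ and at $R$. The cut sizes are $D$, $1$ and $D$ respectively, so $\Psi=3$. A minimal surrogate set contains one mediator from each path.

**Corollary 1 (No minimal surrogate set suffices).** *Consider this class with $B=1$ and $\lambda=1/d_S$. Algorithm 1 has regret $\tilde O(\sqrt T+D)$. For $T\ge D$, any algorithm that observes only contexts, actions, rewards and a fixed minimal surrogate set has worst-case regret at least $\frac1{46}\sqrt{DT/\log(ed_S)}$.*

The proof is in Appendix E. Discarding all mediators already gives $\tilde O(\sqrt{DT})$, by Theorem 1 on the graph $A\to R$. Moreover, adding the edge $A\to R$ to the example leaves $\Psi=3$. The full gain thus survives when no mediator set satisfies surrogacy.

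## 5. Conclusion

The value of a linear mediator DAG is determined by where noise enters and by the minimum cut upstream of each entry point. Our bounds match up to logarithms at long horizons. The learner is a specific elimination rule, and we do not obtain a reduction to arbitrary bandit oracles. The model class bounds reward gaps and noise shares, but not coefficient norms, and the lower bound uses mediators with strong signals in reward-neutral directions. Limiting those signals may permit smaller regret.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Mediator-based reward design in online contextual bandit. Manuscript, n.d.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

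Drazkowski, H., Lee, W.-C., Orabona, F., and Seldin, Y. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.

Eldowa, K., Cesa-Bianchi, N., Metelli, A. M., and Restelli, M. Information capacity regret bounds for bandits with mediator feedback. *JMLR*, 2024.

Guo, F. R. and Perković, E. Efficient least squares for estimating total effects under linearity and causal sufficiency. *JMLR*, 2022.

Gupta, S., Lipton, Z. C., and Childers, D. Estimating treatment effects with observed confounders and mediators. *UAI*, 2021.

Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

Koetter, R. and Médard, M. An algebraic approach to network coding. *IEEE/ACM Trans. Netw.*, 2003.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Li, S.-Y. R., Yeung, R. W., and Cai, N. Linear network coding. *IEEE Trans. Inf. Theory*, 2003.

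Liu, Z., Attias, I., and Roy, D. M. Causal bandits: The Pareto optimal frontier of adaptivity, a reduction to linear bandits, and limitations around unknown marginals. *ICML*, 2024.

Ma, C. and Scarlett, J. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

Sullivant, S., Talaska, K., and Draisma, J. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010.

Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

Varici, B., Shanmugam, K., Sattigeri, P., and Tajer, A. Causal bandits for linear structural equation models. *JMLR*, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yan, Z. and Tajer, A. Linear causal bandits: Unknown graph and soft interventions. *NeurIPS*, 2024.

## A. Related Work

**Bandits with one mediator.** The closest work is Anonymous (n.d.), whose model we extend to arbitrary DAGs. For a finite mediator with a known action-to-mediator law, regret has been bounded through the rank of that law (Liu et al., 2024), its capacity (Eldowa et al., 2024), and the smaller of the two alphabet sizes (Drazkowski et al.). Liu et al. also show that, without knowledge of the law, the worst-case rate cannot improve. Formula (4) agrees with this: the worst case puts all noise at the children of the action.

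**Linear causal bandits.** Varici et al. (2023) and Yan and Tajer (2024) bound regret through maximum in-degree and depth, with lower bounds on specially constructed graphs. Their interventions change edge weights, whereas ours shift node means as a function of the context, so neither model contains the other. We know of no earlier characterization for every mediator graph and noise allocation.

**Estimation with mediators.** Guo and Perković (2022) prove that recursive least squares is asymptotically efficient among regular estimators based on the sample covariance. Gupta et al. (2021) give finite-sample variance bounds for one scalar mediator and note that mediator noise can help estimation. That effect underlies our treatment of gates.

**Borrowed techniques.** Phased elimination is standard (Lattimore and Szepesvári, 2020). Our halving step is related in spirit to the repeated uniform sampling of Cohen et al. (2015). The link between generic rank and minimum cuts comes from network coding (Li et al., 2003; Koetter and Médard, 2003) and trek separation (Sullivant et al., 2010). Our lower bound combines this link with the averaging argument of Auer et al. (2002) and a weighted form of the Kiefer–Wolfowitz (1960) optimality condition. Optimal designs also appear in the kernel bandit lower bound of Ma and Scarlett (2026).

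## B. Proof of Proposition 1

We use three standard facts.

- **(F1)** If $x\sim SG(s)$ takes values in a fixed $k$-dimensional subspace, then $\|x\|^2\le Cs^2(k+u)$ with probability at least $1-e^{-u}$. This follows from a $1/2$-net.
- **(F2)** If $\Xi$ has $n\ge C(k+u)$ independent isotropic $SG(\nu)$ rows in $\mathbb R^k$, then $\|\Xi^\top\Xi/n-I\|\le1/4$ with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** Let adapted variables $\eta_v$ be conditionally $SG(\nu a_v)$, with $a_v$ predictable, and let $Q=\sum_v a_v^2$. For fixed $\rho>0$, with probability at least $1-e^{-u}$, we have $(\sum_v\eta_v)^2\le\nu^2(Q+\rho)(\log(1+Q/\rho)+2u)$ (Abbasi-Yadkori et al., 2011, Theorem 1).

Condition on $Z$. Each of the constantly many events below fails with probability at most $Ce^{-2L}$, and we work on their intersection.

### B.1. The Fitted Graph Is the True Graph with Small Inputs

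Let $\Xi=[\Xi_1,\dots,\Xi_m]$ stack the noise, and put $\bar Z=Z(Z^\top Z)^{-1/2}$. For unit vectors $a,b$, the variable $a^\top\bar Z^\top\Xi b$ is $SG(\nu)$. Two $1/4$-nets give $\|\bar Z^\top\Xi\|^2\le C(p+N+L)$. With (F2), this shows that

$$\text{all singular values of }[\bar Z,\ \Xi/\sqrt n]\text{ lie in }[1/2,2].\tag{8}$$

Write the true solution of (2) as $W_v=\mathcal T_v(z,\xi)$. The map $\mathcal T_v$ is linear and involves $\xi_u$ only for $u<v$. Define

$$h_v=\mathbf W_v(\mathbf W_v^\top\mathbf W_v)^+\hat W_v,\qquad \delta_v=\Xi_v^\top h_v .$$

Then $\|h_v\|^2=\ell_v$, and $h_v$ is a function of $Z,\Xi_1,\dots,\Xi_{v-1}$.

By (8), for any $(y',\delta')$ there is an $h$ with $Z^\top h=y'$, $\Xi^\top h=\delta'$ and $\|h\|^2\le4(|y'|^2+\|\delta'\|^2/n)$. This $h$ satisfies $\mathbf W_v^\top h=\mathcal T_v(y',\delta')$. Whenever $\mathbf W_v^\top h=\hat W_v$ is solvable, $h_v$ is its shortest solution. Hence

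$$\hat W_v=\mathcal T_v(y',\delta')\ \Longrightarrow\ \mathbf W_v^\top h_v=\hat W_v\ \text{ and }\ \ell_v\le4\big(|y'|^2+\|\delta'\|^2/n\big).\tag{9}$$

In that case $\hat X_v=\mathbf X_v^\top h_v=\Theta_v\hat W_v+F_v\delta_v$, which is equation (2) with $\delta_v$ in place of $\xi_v$. Induction on $v$ gives the exact identities

$$\hat W_v=\mathcal T_v(y,\delta),\qquad \hat R(y)-\vartheta^\top y=\sum_vb_v^\top\delta_v .\tag{10}$$

To bound $\delta$, put $\tilde\delta_v=\delta_v\mathbb 1\{\ell_v\le8|y|^2\}$. Conditioning successively in topological order shows that $\tilde\delta\sim SG(\sqrt8\,\nu|y|)$. By (F1),

$$\|\tilde\delta\|^2\le C(N+L)|y|^2\le n|y|^2.$$

Suppose $\delta_u=\tilde\delta_u$ for all $u<v$. Then $\hat W_v=\mathcal T_v(y,\tilde\delta)$, so (9) gives $\ell_v\le8|y|^2$, and thus $\delta_v=\tilde\delta_v$. By induction,

$$\max_v\ell_v\le8|y|^2,\qquad\|\delta\|^2\le C(N+L)|y|^2.\tag{11}$$

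### B.2. Validity of the Radius

If $V=0$, the error and the radius both vanish, and we take $q=0$. They also vanish if $y=0$. Otherwise set

$$Q=\sum_v\sigma_v^2\ell_v,\qquad\rho=VNL|y|^2/n>0 .$$

Given the earlier nodes, $b_v^\top\delta_v\sim SG(\nu\sigma_v\sqrt{\ell_v})$. Also $Q/\rho\le8n$ by (11). So (10) and (F3) give

$$(\hat R(y)-\vartheta^\top y)^2\le CL(Q+\rho).\tag{12}$$

We next compare $Q+\rho$ with its estimate. Since each $F_u$ has full column rank, $P_v$ projects onto the span of $[Z,\Xi_1,\dots,\Xi_v]$. By (3),

$$(P_v-P_{v-1})\mathbf R=(I-P_{v-1})\Xi_vb_v+(P_v-P_{v-1})\sum_{u>v}\Xi_ub_u .$$

By (8), the first term has norm between $\sqrt n\sigma_v/2$ and $2\sqrt n\sigma_v$. The second is the projection of an $SG(\nu\sqrt V)$ vector onto an independent subspace of dimension at most $d_v$. By (F1) with $u=3L$ and a union bound, its squared norm is at most $CVd_vL$ for all $v$. Therefore

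$$\sigma_v^2\le8\hat\sigma_v^2+CVd_vL/n,\qquad\hat\sigma_v^2\le8\sigma_v^2+CVd_vL/n .$$

Moreover, $\sum_v\hat\sigma_v^2=\|(I-P_0)\mathbf R\|^2/n$ lies in $[V/4,4V]$ by (8). Multiply the displayed inequalities by $\ell_v$, sum over $v$, and use (11). This shows that the sum in (5) is within a constant factor of $Q+\rho$. For large $c_1$, (12) now gives the first inequality of (7), and

$$w(y)^2\le CL(Q+\rho).\tag{13}$$

### B.3. Cuts and Gates

Suppose $\mathcal T_v(y',\delta')=\mathcal T_v(y,0)$. Then $\hat W_v=\mathcal T_v(y',\delta'+\delta)$, so (9) and (11) give

$$\ell_v\le8\big(|y'|^2+\|\delta'\|^2/n\big)+C\rho/V.\tag{14}$$

We make two choices of $(y',\delta')$.

*Using a cut.* With zero context and zero noise, the values on a cut between $A$ and $v$ determine $W_v$ linearly. So $y\mapsto\mathcal T_v(y,0)$ has rank at most $\kappa_v$ on the space of contrasts. Equip $\mathbb R^p$ with the inner product of $|\cdot|$. Let $\Pi_v$ be the orthogonal projection onto the contrasts orthogonal to the kernel of this restricted map. Then $\Pi_v$ has rank at most $\kappa_v$, and the choice $(\Pi_vy,0)$ gives

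$$\ell_v\le8|\Pi_vy|^2+C\rho/V.\tag{15}$$

*Using a gate.* Let $V_j=\sum_{u\le g_j}\sigma_u^2$. Suppose $v\in I_j$ and $V_{j-1}>0$, and write $g=g_{j-1}$. Take $y'=0$, with $\delta'_u=(\vartheta^\top y)b_u/V_{j-1}$ for $u\le g$ and $\delta'_u=0$ otherwise. By (3), the inputs $(y,0)$ and $(0,\delta')$ produce the same reward.

Both inputs have zero context and no noise after $g$. For such inputs, $R$ and $W_v$ are fixed multiples of the scalar $X_g$. The multiplier for $R$ is nonzero because $V_{j-1}>0$. So the two inputs produce the same $X_g$, and hence the same $W_v$. Thus

$$\ell_v\le\frac{8(\vartheta^\top y)^2}{nV_{j-1}}+C\rho/V.\tag{16}$$

Let $j_0$ be the first index with $V_{j_0}\ge\Psi$, or $J$ if there is none. Each increment $V_j-V_{j-1}$ is at most $\Psi$, so $V_{j_0}\le2\Psi$. Since $\kappa_v=1$ after the first block,

$$\sum_{v\le g_{j_0}}\kappa_v\sigma_v^2\le\Psi+V_{j_0}\le3\Psi .$$

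If $j_0<J$, the inequality $x\le2\log(1+x)$ on $[0,1]$ gives

$$\sum_{j>j_0}\frac{V_j-V_{j-1}}{V_{j-1}}\le2\log\frac V{V_{j_0}}\le2\log J\le2L .$$

Define

$$q(x)=\sum_{v\le g_{j_0}}\sigma_v^2|\Pi_vx|^2+\frac{VNL}n|x|^2 .$$

Every orthogonal projection $\Pi$ in this inner product satisfies $\sum_t|\Pi z_t|^2=\operatorname{rank}\Pi$, which proves (6). Using (15) up to $g_{j_0}$ and (16) afterwards gives

$$Q+\rho\le Cq(y)+16L(\vartheta^\top y)^2/n.$$

With (13), this proves the second inequality of (7). ∎

## C. Proof of Theorem 1

**Proof sketch.** Proposition 1 controls the average radius under the sampling rule. Halving converts this into control of the largest radius. Elimination then gives a contracting recursion for the largest surviving gap.

### C.1. From the Batch to a Fresh Context

Fix a completed batch of phase $k$ and condition on the earlier batches. The rows of $Z$ are independent of each other and of the batch noise. Let $\Sigma=\mathbb E Z^\top Z$.

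An invertible linear map sends $z(s,a)$ to $(\mathbb 1\{a=b\}s)_{b\in\mathcal A}$. Under uniform actions, the latter vector has second moment at least $(\lambda/K)I$. The first $n_0$ rounds therefore ensure that

$$z_t^\top\Sigma^{-1}z_t\le\alpha:=K/(\lambda n_0).$$

Under this condition, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives $Z^\top Z\succeq\Sigma/2$ except with probability $pe^{-1/(8\alpha)}\le e^{-2L}$. Call the batch *regular* when this inequality holds.

In a regular batch, let $\bar q(s)$ be the average of $q(y(s,a))$ over $a\in U(s)$. Set $\bar q(s)=0$ if $U(s)$ is empty or the batch is not regular. Let $\pi$ be the sampling rule used in the last $n_k-n_0\ge n_k/2$ rounds. Since $q(x-x')\le2q(x)+2q(x')$, a regular batch satisfies

$$\mathbb E_s\bar q(s)\le4\,\mathbb E_{s,\,a\sim\pi}q(z(s,a))\le\frac{16}{n_k}\sum_tq(z_t)\le C\Big(\frac\Psi{n_k}+\frac{VNpL}{n_k^2}\Big).\tag{17}$$

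### C.2. Elimination

Draw a context $s$ independently of the run. Let $\Delta_k$ be the largest suboptimality gap in $\mathcal A_k(s)$. Let $\mathcal G_k$ be the event that every batch before phase $k$ is regular and satisfies (7) for all $K$ contrasts at $s$. Then

$$\mathbb P(\mathcal G_k^c)\le CTKe^{-2L}\le C/T.$$

Suppose phase $k$ is completed and $\mathcal G_{k+1}$ holds. All intervals are valid, so an optimal action survives. Also, $\Delta_{k+1}$ is at most four times the largest radius assigned in the phase.

When an action receives its interval, at least half of $U(s)$ has a radius at least as large. Its radius is therefore at most twice the average over $U(s)$. Active actions satisfy $|\vartheta^\top y(s,a)|\le\Delta_k$. For large $c_0$, (7) gives

$$\Delta_{k+1}\le\frac{\Delta_k}4+C\Big(L\sum_{i=1}^H\bar q_i(s)\Big)^{1/2},$$

where $i$ indexes the batches of the phase. Put $x_k=n_k\mathbb E[\Delta_k\mathbb 1_{\mathcal G_k}]$. By (17) and Jensen's inequality,

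$$x_{k+1}\le\frac{x_k}2+C\sqrt{LH\Psi n_k}+CL\sqrt{HVNp},\qquad x_1\le2n_0B.$$

### C.3. Total Regret

The failure events contribute at most $CB$ in total. Apart from them, phase $k$ contributes at most $H(n_0B+x_k)$. There are at most $CL$ phases, and the completed ones satisfy $\sum_k\sqrt{Hn_k}\le C\sqrt T$. Summing the recursion yields

$$\mathrm{Regret}_T\le CH\sqrt{L\Psi T}+CHL\big(n_0B+L\sqrt{HVNp}\big).$$

Finally, $H\le C\log(2K)\le CL$ and $\sqrt{Np}\le N+K/\lambda$. ∎

## D. Proof of Theorem 2

**Proof sketch.** We send information about the action through the network while keeping all actions tied in reward. Each node then uses the information it receives to favor a hidden action slightly. These small advantages add up in the reward, but remain hard to detect.

Write $\Psi=\Psi(G,\bar\sigma)$ and assume $\Psi>0$. Let $I$ be a block attaining (4), and let $g$ be its last node. Let $o$ be the preceding gate, or $A$ for the first block. Write $D_o$ for the dimension of $o$, so that $\kappa_v\le D_o$ on $I$.

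Take contexts uniform on $e_1,\dots,e_{d_S}$. A *message* is a map $\psi(i,a)\in\mathbb R^k$ with $k\le D_o$ and $\psi(i,0)=0$. Every message is a linear function of $X_A$. If $o\ne A$, copy the message noiselessly to $o$ along one path. Likewise copy $X_g$ to $R$, and set all other coordinates outside $I$ to zero. It remains to specify the block.

### D.1. A Network Code with No Effect on the Reward

**Lemma 1.** *For $1\le k\le D_o$, there is a noiseless linear system on $I$, with input $\psi\in\mathbb R^k$ from $o$, such that:*

*(a) $X_g=0$ for every input;*

*(b) the total effect $\beta_v\in\mathbb R^{d_v}$ of each $v\in I$ on $X_g$ is nonzero;*

*(c) each $v\in I$ can compute $\min(k,\lceil\kappa_v/2\rceil)$ linearly independent linear forms of $\psi$ as linear functions of its parents.*

*Proof.* Split each node into its coordinates, joining all pairs of coordinates along each edge. Let $O$ be the set of coordinates of the children of $o$, and inject a vector $x\in\mathbb R^O$ additively there.

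Fix $v\in I$ that is not a child of $o$, and let $Y=\mathrm{pa}(v)\cup\{g\}$. Consider a smallest set of coordinates meeting all paths from $O$ to $Y$, including paths of length zero. It consists of whole nodes, because the coordinates of a node are interchangeable. It cuts $A$ from $v$, so its size is at least $\kappa_v$.

Its size is also at least two. A single scalar node meeting all paths to $g$ would be a gate in $I$, and hence would be $g$. But $g$ lies on no path to $\mathrm{pa}(v)$.

By Menger's theorem, there are $\max(\kappa_v,2)$ vertex-disjoint paths from $O$ to $Y$. Giving their edges weight one and all other edges weight zero makes the rank of $x\mapsto X_Y$ at least $\max(\kappa_v,2)$. So some minor of that size is a nonzero polynomial in the edge weights. Each $\beta_v$ also has an entry that is a nonzero polynomial. Choose weights at which none of these finitely many polynomials vanishes. This gives (b).

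Restrict $x$ to the hyperplane $\mathcal K=\{x:X_g=0\}$. On it, the map $x\mapsto X_{\mathrm{pa}(v)}$ has rank at least

$$\max(\kappa_v,2)-1\ge\lceil\kappa_v/2\rceil.$$

Set $x=\Gamma\psi$ for a generic linear map $\Gamma:\mathbb R^k\to\mathcal K$. This gives (a), and gives (c) for all such $v$ simultaneously. The children of $o$ read $\psi$ directly. ∎

### D.2. Perturbing All Nodes at Once

Put $\tau_v=\bar\sigma_v/2$ and $I^+=\{v\in I:\tau_v>0\}$. Sums over $v$ below run over $I^+$. Let $\mathcal U_v$ be the space of functions of $(i,a)$ spanned by the functions of $i$ alone and the forms in Lemma 1(c), evaluated at $\psi(i,a)$.

**Lemma 2.** *For each $f=(f_v)_{v\in I^+}$ with $f_v\in\mathcal U_v$, there are Gaussian-noise models $P^f_\Lambda$ on $G$ with the following properties as $\Lambda\to\infty$. The mean reward tends to $\sum_vf_v(i,a)$. Eventually $\sigma_v\le\bar\sigma_v$ at all nodes. For any two choices $f,f'$,*

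$$\mathrm{KL}\big(P_\Lambda^f(\cdot\mid i,a)\,\big\|\,P_\Lambda^{f'}(\cdot\mid i,a)\big)\to\sum_v\frac{(f_v(i,a)-f'_v(i,a))^2}{2\tau_v^2}.$$

*Proof.* Use the system of Lemma 1 with $\Gamma$ replaced by $\Lambda\Gamma$. Call its values the base values. Choose a linear function $\Phi_v^f(W_v)$ that equals $f_v(i,a)$ at the base values and has coefficients $O(1/\Lambda)$ on nodes of $I$. This is possible because functions of $i$ are linear in $S$, children of $o$ read $\psi$ directly, and the other nodes receive signals scaled by $\Lambda$.

Pick $u_v$ with $\beta_v^\top u_v=1$. To the equation of each $v\in I^+$, add

$$u_v\big(\Phi_v^f(W_v)+\tau_v\zeta_v\big),$$

where the $\zeta_v$ are independent standard normals. By Lemma 1(a),

$$R=\sum_v\big(\Phi^f_v(W_v)+\tau_v\zeta_v\big).$$

Fix $(i,a)$. By induction, each node differs from its base value by an affine function of $\zeta$ whose coefficients stay bounded as $\Lambda\to\infty$. Under either model, $\Phi_v^f(W_v)-f_v(i,a)$ is therefore affine in $\zeta$ with coefficients $O(1/\Lambda)$, and likewise for $f'$.

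This proves the claim about means. It also gives $\sigma_v\to\tau_v<\bar\sigma_v$ on $I^+$, and all other nodes are noiseless. By the chain rule, the divergence equals

$$\sum_v\frac{\mathbb E\big(\Phi_v^f(W_v)-\Phi_v^{f'}(W_v)\big)^2}{2\tau_v^2},$$

which has the stated limit. ∎

### D.3. Choosing the Message

Write $k_v=\lceil\kappa_v/2\rceil$, and define

$$r_v(1)=\min(K-1,k_v),\qquad r_v(h)=(K-1)\,\mathbb 1\{k_v\ge h(K-1)\}\quad(2\le h\le d_S).$$

Then $\sum_hr_v(h)\ge k_v/2\ge\kappa_v/4$ and $h\,r_v(h)\le\kappa_v$. Since $\sum_{h\le d_S}1/h\le\log(ed_S)$, there is an $h$ for which $\gamma=\sum_v\tau_v^2r_v(h)$ satisfies

$$\frac{\Psi}{16\log(ed_S)}\le h\gamma\le\frac\Psi4 .\tag{18}$$

Fix this $h$ and write $r_v=r_v(h)$. Nodes with $r_v=0$ will have $f_v=0$, and we omit them from sums. Split the contexts into $h$ groups with probabilities $\pi_j\le2/h$.

- If $h=1$, take $k=\min(K-1,D_o)$. Let $\psi(i,a)=e_a$ for $1\le a\le k$, and $\psi(i,a)=0$ otherwise.
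- If $h\ge2$, take $k=h(K-1)$, which is at most $D_o$ because $\gamma>0$. For $a\neq0$, let $\psi(i,a)$ be the basis vector indexed by $a$ and the group of $i$.

In both cases Lemma 1(c) provides maps $x_v:\mathcal A\to\mathbb R^{r_v}$ whose images affinely span $\mathbb R^{r_v}$. Every affine function of $x_v(a)$, multiplied by a group indicator, lies in $\mathcal U_v$. For $h=1$, take $x_v$ to be the forms in Lemma 1(c). For $h\ge2$, the node reads all of $\psi$, so take $x_v(a)=e_a$ and $x_v(0)=0$.

### D.4. Hiding the Best Action

Choose a distribution $\mu$ on $\mathcal A$ maximizing

$$\sum_v\tau_v^2\log\det\mathrm{Cov}_\mu(x_v).$$

The objective is upper semicontinuous and finite at the uniform distribution. So a maximizer exists, and its covariances are invertible. With $\bar x_v=\mathbb E_\mu x_v$, define

$$\chi_v(a,b)=(x_v(a)-\bar x_v)^\top\mathrm{Cov}_\mu(x_v)^{-1}(x_v(b)-\bar x_v),\qquad\chi=\sum_v\tau_v^2\chi_v .$$

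The derivative of the objective toward the point mass at $a$ is $\chi(a,a)-\gamma$, which must be nonpositive. Its $\mu$-average is zero, so $\chi(b,b)=\gamma$ on the support of $\mu$. Cauchy–Schwarz and direct computation give

$$|\chi(a,b)|\le\gamma,\qquad\mathbb E_{b\sim\mu}\chi(a,b)=0,\qquad\mathbb E_{b\sim\mu}\sum_v\tau_v^2\chi_v(a,b)^2=\chi(a,a)\le\gamma.\tag{19}$$

Draw $a_1^*,\dots,a_h^*$ independently from $\mu$, and put $\eta=\sqrt{h/(8T\gamma)}$. For a context $i$ in group $j$, set

$$f_v(i,a)=\eta\tau_v^2\chi_v(a,a_j^*).$$

Apply Lemma 2. Only finitely many models are involved and $T$ is fixed, so we may compute with its limiting means and divergences at an error of $o(1)$.

In group $j$, the limiting mean reward is $\eta\chi(a,a_j^*)$. The gap of action $a$ is $\eta(\gamma-\chi(a,a_j^*))\in[0,2\eta\gamma]$. By (18),

$$2\eta\gamma\le\sqrt{\Psi/(8T)}<B,$$

so the models belong to $\mathcal M(G,\bar\sigma)$ for large $\Lambda$.

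Let $P$ be the law of the whole interaction. Let $P^{-j}$ be its law when every $f_v$ is set to zero on group $j$. The law $P^{-j}$ does not depend on $a_j^*$. The chain rule and (19) give

$$\mathbb E_{a_j^*}\mathrm{KL}(P^{-j}\|P)\le\tfrac12\pi_jT\eta^2\gamma+o(1)\le\tfrac18+o(1).$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4+o(1)$.

Given the history before round $t$, the expected limiting gap incurred in group $j$ is $\pi_j$ times a function of that history with values in $[0,2\eta\gamma]$. By (19), this function has mean $\eta\gamma$ when the history is drawn from $P^{-j}$ and $a_j^*\sim\mu$. Under $P$, its mean is therefore at least $\eta\gamma/2-o(1)$. Summing over rounds and groups, the average regret is at least

$$\frac{T\eta\gamma}2-o(1)=\sqrt{\frac{h\gamma T}{32}}-o(1)\ge\sqrt{\frac{\Psi T}{512\log(ed_S)}}-o(1).$$

Since $\sqrt{512}<23$, taking $\Lambda$ large proves the theorem. ∎

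## E. Proof of Corollary 1

The upper bound follows from Theorem 1, since $\Psi\le3$, $V\le2$, $N=2D+1$ and $K/\lambda\le2D$.

For the lower bound, the observed set contains $k\ge D/2$ nodes of one of the two layers. Set the mediators on all other paths to zero.

Suppose these $k$ nodes are of type $M_i'$. Consider the graph with $k$ paths $A\to M_i'\to R$, share bounds $1/D$ at the mediators, and share zero at $R$. Its cut-weighted variance is $k$. Each of its models is the observed part of a model in the original class: let $M_i$ be the conditional mean of $M_i'$ given the context and action.

Suppose instead that they are of type $M_i$. Consider the graph with $k$ paths $A\to M_i\to R$, share zero at the mediators, and share bound $1/2$ at $R$. Its cut-weighted variance is $k/2$. Each of its Gaussian models, with reward $R=\theta_S^\top S+\sum_i\theta_iM_i+\epsilon$, is again the observed part of a model in the original class. Indeed, set $M_i'=\theta_iM_i+\epsilon_i$ and $R=\theta_S^\top S+\sum_iM_i'$, where the independent Gaussian variables $\epsilon_i$ have variance $\mathrm{Var}(\epsilon)/k\le1/D$.

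In either case the learner faces a class whose cut-weighted variance lies in $[D/4,D]$. Theorem 2 gives the claim. ∎
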